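\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator*{\Limsup}{Lim\,sup}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\ess}{ess}
\DeclareMathOperator{\Sol}{Sol}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\tod}{\xrightarrow{d}}

\title{Essential subgradients at infinity and applications in optimization}
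\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Kim, Nguyen and Pham showed that a minimization problem which is bounded from below, satisfies a qualification condition and violates Fermat's rule at infinity is coercive, has weak sharp minima at infinity and is stable under small linear perturbations. We find the optimal form of this theorem. Only the \emph{essential} subgradients at infinity, those which no closed convex surface cuts off, need to be nonzero. The objective then grows on the whole asymptotic cone of the constraint set, at least as fast as the support function of an explicit convex set. In dimension at least two, for every prescribed closed set of subgradients at infinity, neither the hypothesis on this set nor the growth estimate can be improved. In particular, we characterize the subdifferentials at infinity of functions whose infimum is finite and not attained.
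\end{abstract}

\maketitle

\section{Introduction}

Let $f\colon\R^n\to\overline{\R}:=\R\cup\{+\infty\}$ be lower semi-continuous and let $\Omega\subset\R^n$ be closed and unbounded. Minimizing sequences of the problem
\begin{equation}\label{P}
\text{minimize } f(x)\quad\text{over}\quad x\in\Omega \tag{P}
\end{equation}
may escape to infinity, where Fermat's rule gives no information. Conditions of Clarke type for this situation were obtained by Nguyen and Pham \cite{NP}. Kim, Nguyen and Pham \cite{KNP} then introduced the normal cone $N_\Omega(\infty)$ and the limiting and singular subdifferentials $\partial f(\infty)$ and $\partial^\infty f(\infty)$. Their main results \cite[Section~6]{KNP} concern problems for which $\dom f\cap\Omega$ is unbounded, $f$ is bounded from below on $\Omega$, and $\partial^\infty f(\infty)\cap(-N_\Omega(\infty))=\{0\}$. They state that if
\begin{equation}\label{KNP}
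0\notin\partial f(\infty)+N_\Omega(\infty),
\end{equation}
then the solution set $\Sol$ is nonempty and compact, and there are $c,R>0$ with
\begin{equation}\label{WSM}
f(x)-\min_\Omega f\ \ge\ c\dist(x,\Sol)\quad\text{for all } x\in\Omega,\ \|x\|>R.
\end{equation}
Moreover, the problem stays solvable under small linear perturbations of $f$.

Two later papers are closest to ours. Kien, Tuyen and Nghi \cite{KTN} defined these objects in a direction $d$ of the unit sphere $\Sph$ and proved directional versions of the above results. In their theory the sum in \eqref{KNP} gives way to the smaller set
\begin{equation}\label{M}
M:=\bigcup_{d\in\Sph}\big(\partial f(\infty;d)+N_\Omega(\infty;d)\big).
\end{equation}
Lara, Tuyen and Nghi \cite{LTN} reached the same conclusions from the condition
\begin{equation}\label{LTN}
f^\infty(d)>0\quad\text{for all } d\in\Omega^\infty\cap\Sph
\end{equation}
on the asymptotic function and the asymptotic cone. They showed that the hypotheses of \cite{KNP} imply \eqref{LTN} when $f$ and $\Omega$ are convex \cite[Proposition~3.4]{LTN}, and gave a variant for quasiconvex objectives on convex sets. See also \cite{Tuyen} for error bounds at infinity and \cite{BN} for a convex theory.

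Here we ask exactly what the set $M$ tells us about the problem. It turns out that the origin may belong to $M$ while the shape of $M$ still forces all the conclusions above.

\subsection*{Contributions}
Let $n\ge2$. Call a point $u$ of a closed set $K\subset\R^n$ \emph{essential} if every bounded open convex neighborhood of $u$ whose boundary misses $K$ contains all of $K$. Let $\ess K$ be the set of essential points, and let $C(K)$ be the smallest closed convex set that contains the origin and has its boundary in $\ess K$. Assume the directional qualification condition \eqref{Q} below, and assume that \eqref{P} is feasible and $f(x)\ge-o(\|x\|)$ on $\Omega$. We prove the following.
\begin{itemize}
\item If $0\notin\ess M$, then $0\in\inte C(M)$ and
$$f^\infty(d)\ \ge\ \sup_{u\in C(M)}\langle u,d\rangle\quad\text{for all } d\in\Omega^\infty\cap\Sph$$
(Theorem~\ref{main}). In particular, the hypotheses of \cite{KNP}, and their directional versions, imply \eqref{LTN} without any convexity.

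\item In that case, solutions exist and \eqref{WSM} holds for every $c<\dist(0,\R^n\setminus C(M))$, and stability holds at every linear perturbation in $\inte C(M)$. The same is true on every closed set that meets $\dom f$ and whose asymptotic cone lies in $\Omega^\infty$ (Theorems~\ref{sharp} and~\ref{stab}).

\item These results are optimal for \emph{every} closed set $K$. If $0\in\ess K$, some problem with $M=K$ has a finite infimum and no solution. If $0\notin\ess K$, some problem with $M=K$ gives equality in the growth estimate, and its solvable linear perturbations are exactly those in $\inte C(K)$ (Theorem~\ref{real}).

\item For semi-algebraic data the hypothesis is also necessary, and the constant is exact for each individual problem (Proposition~\ref{semi}).
\end{itemize}

Optimality is meant among statements that depend on the problem only through $M$. For unconstrained $C^1$ problems one has $\ess M=M$, so there the gain lies in the conclusion.

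The principle that a lower bound on gradients at infinity makes a function that is bounded from below coercive goes back to work on the Palais--Smale condition \cite{CLW}. Our proofs combine several classical devices: the Pasch--Hausdorff envelope \cite{RW}, the penalization argument of regularity theory \cite{Ioffe}, the method of continuity, applied here to the dilations of $\Omega$, and a logarithmic cut-off.

Section~\ref{S2} collects the known facts that we use, and Section~\ref{S3} introduces essential points. The growth estimate is proved in Section~\ref{S4} and its converse in Section~\ref{S5}. Section~\ref{S6} draws the consequences for \eqref{P}.

\section{Preliminaries}\label{S2}

\subsection{Notation}
The closed Euclidean ball with center $x$ and radius $r$ is $\B_r(x)$, and $\B_r:=\B_r(0)$. For $S\subset\R^n$, the symbols $\inte S$, $\cl S$, $\bd S$ and $\co S$ denote the interior, closure, boundary and convex hull. We write $\delta_S$ for the indicator function, $\Pi_S$ for the nearest point map, and $\sigma_S(x):=\sup_{u\in S}\langle u,x\rangle$ for the support function. The distance to the empty set is $+\infty$.

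For $d\in\Sph$, the notation $x\tod\infty$ means that $\|x\|\to\infty$ and $x/\|x\|\to d$. A unit vector $d$ lies in the \emph{asymptotic cone} $S^\infty$ if $x_k\tod\infty$ for some sequence $x_k\in S$. The \emph{asymptotic function} is given on $\Sph$ by
$$f^\infty(d):=\liminf_{x\tod\infty}\frac{f(x)}{\|x\|}.$$
For $u\in\R^n$ we put
$$f_u:=f-\langle u,\cdot\rangle,\qquad \theta(u):=\liminf_{x\in\Omega,\ x\to\infty}\frac{f_u(x)}{\|x\|}.$$
Clearly $\theta(u')\ge\theta(u)-\|u'-u\|$. By compactness of $\Sph$, every unbounded set $S$ satisfies
\begin{equation}\label{liminf}
\liminf_{x\in S,\ x\to\infty}\frac{f_u(x)}{\|x\|}\ \ge\ \inf_{d\in S^\infty\cap\Sph}\big(f^\infty(d)-\langle u,d\rangle\big).
\end{equation}

\subsection{Normal cones and subdifferentials}
As in \cite{Mord,RW}, $\widehat N_S(x)$ and $N_S(x)$ are the regular and limiting normal cones, and $\widehat\partial f(x)$, $\partial f(x)$ and $\partial^\infty f(x)$ are the regular, limiting and singular subdifferentials. They are empty outside $S$ and $\dom f$, respectively. The next lemma gathers standard rules; see \cite[Chapters~1, 2 and~4]{Mord}.

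\begin{lemma}\label{calc}
Let $f_1,\dots,f_m$ be lower semi-continuous and finite at $x$, and let $S$ be nonempty and closed.
\begin{enumerate}[{\rm(i)}]
\item If $x$ is a local minimizer of $f_1$, then $0\in\partial f_1(x)$.
\item If $\partial^\infty f_1(x)\cap(-\partial^\infty f_2(x))=\{0\}$, in particular if $f_2$ is Lipschitz near $x$, then $\partial(f_1+f_2)(x)\subset\partial f_1(x)+\partial f_2(x)$. Equality holds if $f_2$ is of class $C^1$.
\item $\partial(\min_if_i)(x)\subset\bigcup_i\partial f_i(x)$.
\item If $x\in S$, then $\partial\delta_S(x)=\partial^\infty\delta_S(x)=N_S(x)$.
\item If $x\notin S$, every limiting subgradient of $\dist(\cdot,S)$ at $x$ has the form $(x-y)/\|x-y\|$ with $y\in\Pi_S(x)$, and this vector lies in $N_S(y)$.
\end{enumerate}
\end{lemma}

\begin{definition}[\cite{KNP,KTN}]
For $d\in\Sph$ let
\begin{gather*}
N_\Omega(\infty;d):=\Limsup_{x\tod\infty}N_\Omega(x),\qquad
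E_f(d):=\Limsup_{x\tod\infty,\ r\ge f(x)}N_{\epi f}(x,r),\\
\partial f(\infty;d):=\{u\mid(u,-1)\in E_f(d)\},\qquad
\partial^\infty f(\infty;d):=\{u\mid(u,0)\in E_f(d)\},
\end{gather*}
where $\Limsup$ is the sequential outer limit. The sets $N_\Omega(\infty)$, $\partial f(\infty)$ and $\partial^\infty f(\infty)$ are the unions of their directional counterparts over $d\in\Sph$.
\end{definition}

By \cite[Propositions~3.2 and~3.6]{KTN},
\begin{equation}\label{limits}
\begin{split}
N_\Omega(\infty;d)&=\Limsup_{x\tod\infty}\widehat N_\Omega(x),\\
\partial f(\infty;d)&=\Limsup_{x\tod\infty}\partial f(x)=\Limsup_{x\tod\infty}\widehat\partial f(x).
\end{split}
\end{equation}
The maps $N_\Omega(\infty;\cdot)$ and $E_f$ have (possibly empty) cones as values, and a diagonal argument shows that their graphs are closed. Our qualification condition is
\begin{equation}\label{Q}
\partial^\infty f(\infty;d)\cap\big(-N_\Omega(\infty;d)\big)\subset\{0\}\quad\text{for all } d\in\Sph. \tag{Q}
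\end{equation}
It follows from the qualification condition of \cite{KNP}. If $\Omega$ contains the complement of a ball, then \eqref{Q} holds and $M=\partial f(\infty)$.

\begin{remark}\label{tilt}
The linear isomorphism $(x,r)\mapsto(x,r-\langle u,x\rangle)$ carries $\epi f$ onto $\epi f_u$ and turns a normal $(v,-s)$ into $(v-su,-s)$. Hence passing from $f$ to $f_u$ preserves \eqref{Q} and replaces $M$ by $M-u$. It also replaces $f^\infty$ by $f^\infty-\langle u,\cdot\rangle$.
\end{remark}

\section{Essential points of closed sets}\label{S3}

Throughout this section $K$ is a closed, possibly empty, subset of $\R^n$.

\begin{definition}\label{pocket}
A nonempty bounded open convex set $D\subset\R^n$ is a \emph{pocket} of $K$ if
\begin{enumerate}[{\rm(a)}]
\item $K\cap\cl D=\emptyset$, or
\item $n\ge2$, $K\cap\bd D=\emptyset$ and $K\not\subset D$.
\end{enumerate}
The \emph{essential part} $\ess K$ consists of the points of $\R^n$ that lie in no pocket of $K$.
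\end{definition}

Thus $\ess K$ is a closed subset of $K$, and it equals $K$ when $n=1$. For $n\ge2$ the definition agrees with the one in the introduction.

\begin{proposition}\label{CK}
Among the closed convex sets that contain the origin and have boundary in $\ess K$ there is a smallest one, denoted by $C(K)$. If $0\notin\ess K$, then $C(K)$ contains the open ball with center $0$ and radius $\dist(0,\ess K)$.
\end{proposition}

\begin{proof}
The family in question contains $\R^n$. Let $C(K)$ be its intersection. Suppose that an open ball misses $\ess K$ and meets $C(K)$. It meets each member of the family and misses its boundary, so, being connected, it lies in each member, and hence in $C(K)$. This gives both $\bd C(K)\subset\ess K$ and the last assertion.
\end{proof}

\begin{example}\label{ex}
Let $n\ge2$.

(i) If $K$ is connected, then $\ess K=K$.

(ii) Let $K=\Sph\cup\{0\}$. The open ball of radius $1/2$ about $0$ is a pocket. An open convex set that meets $\Sph$ and whose boundary misses $K$ contains $\Sph$, and so contains $K$. Therefore $\ess K=\Sph$ and $C(K)=\B_1$.

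(iii) Let $K$ be countable and not a singleton. Every point of $\R^n$ is the center of arbitrarily small spheres that miss $K$. Hence $\ess K=\emptyset$ and $C(K)=\R^n$.

(iv) Let $K=\partial f(\infty)$ with $f\colon\R^n\to\R$ of class $C^1$. If $D$ is bounded and open and $K\cap\bd D=\emptyset$, then $\nabla f$ avoids $\bd D$ on the connected set $\R^n\setminus\B_R$ for some $R$. So if $D$ meets $K$, it contains $K$. Thus $\ess K=K$.
\end{example}

\section{Growth at infinity}\label{S4}

In this section $f$ is proper and lower semi-continuous, $\Omega$ is closed and unbounded, \eqref{Q} holds, and $M$ is the set \eqref{M}.

We shall work with all the dilations $t\Omega$, $0<t\le1$, at once. If $t_k\in(0,1]$ and $x_k\tod\infty$, then $x_k/t_k\tod\infty$ and $N_{t_k\Omega}(x_k)=N_\Omega(x_k/t_k)$. Consequently,
\begin{equation}\label{dil}
\Limsup_{k\to\infty}N_{t_k\Omega}(x_k)\subset N_\Omega(\infty;d).
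\end{equation}
This is why the constants in the next two lemmas do not depend on $t$. The first lemma follows the proof of the sum rule in \cite[Proposition~4.9]{KNP}.

\begin{lemma}\label{avoid}
The set $M$ is closed. For every compact set $Z$ disjoint from $M$ there is $R>0$ such that
$$\partial(f+\delta_{t\Omega})(x)\cap Z=\emptyset\quad\text{whenever } t\in(0,1]\text{ and }\|x\|>R.$$
\end{lemma}

\begin{proof}
Let $u_k+v_k\to w$ with $u_k\in\partial f(\infty;d_k)$ and $v_k\in N_\Omega(\infty;d_k)$. We may assume that $d_k\to d$. If $v_k$ were unbounded, then along a subsequence $v_k/\|v_k\|$ would tend to a unit vector $v\in N_\Omega(\infty;d)$ and $(u_k,-1)/\|v_k\|$ would tend to $(-v,0)\in E_f(d)$, contrary to \eqref{Q}. So both sequences are bounded, and taking cluster points gives $w\in M$.

Suppose that the second assertion fails. Then there are $d\in\Sph$, $t_k\in(0,1]$, $x_k\tod\infty$ and $w_k\in\partial(f+\delta_{t_k\Omega})(x_k)$ with $w_k\to w\in Z$. For large $k$ the cone $\partial^\infty f(x_k)\cap(-N_{t_k\Omega}(x_k))$ contains no unit vector, since by \eqref{dil} a cluster point of such vectors would violate \eqref{Q}. Lemma~\ref{calc} therefore gives $w_k=u_k+v_k$ with $u_k\in\partial f(x_k)$ and $v_k\in N_{t_k\Omega}(x_k)$. The argument of the first paragraph, combined with \eqref{dil}, yields $w\in M$, a contradiction.
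\end{proof}

\begin{lemma}\label{transfer}
There is $\eta>0$ with the following property. If $t\in(0,1]$, $z\in\dom f$, $\|z\|\ge1/\eta$ and $\dist(z,t\Omega)\le\eta^2\|z\|$, then some $w\in t\Omega$ satisfies
$$\|w-z\|\le\eta^{-1}\dist(z,t\Omega)\quad\text{and}\quad f(w)\le f(z)+\eta^{-1}\dist(z,t\Omega).$$
\end{lemma}

\begin{proof}
Suppose that for each $k$ the property fails with $\eta=1/k$, for some $t_k$ and $z_k$. Put $S_k:=t_k\Omega$. The continuous coercive function
$$(w,r)\mapsto\dist(w,S_k)+\tfrac1k\|(w,r)-(z_k,f(z_k))\|$$
attains its minimum over the closed set $\epi f$ at some $(w_k,r_k)$. Comparison with $(z_k,f(z_k))$ gives
$$\|(w_k,r_k)-(z_k,f(z_k))\|\le k\dist(z_k,S_k)\le\frac{\|z_k\|}{k},\qquad\dist(w_k,S_k)\le\frac{\|z_k\|}{k^2}.$$
Since $f(w_k)\le r_k$, the point $w_k$ satisfies the two required inequalities. Hence $w_k\notin S_k$. By Lemma~\ref{calc}, there are $y_k\in\Pi_{S_k}(w_k)$ and a unit vector $v_k\in N_{S_k}(y_k)$ with
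$$\dist\big((-v_k,0),N_{\epi f}(w_k,r_k)\big)\le1/k.$$
Along a subsequence, $z_k\tod\infty$ for some $d$, and $v_k\to v\in\Sph$. As $w_k$ and $y_k$ are within $o(\|z_k\|)$ of $z_k$, also $w_k\tod\infty$ and $y_k\tod\infty$. Thus $-v\in\partial^\infty f(\infty;d)$ and, by \eqref{dil}, $v\in N_\Omega(\infty;d)$. This contradicts \eqref{Q}.
\end{proof}

The next lemma shows that the subgradients need not stay away from the origin. It is enough that they avoid a convex shell around it.

\begin{lemma}\label{shell}
Let $g\colon\R^n\to\overline{\R}$ be lower semi-continuous with $\liminf_{x\to\infty}g(x)/\|x\|\ge0$. Let $D$ be a bounded open convex set containing $0$, and put $p:=\sigma_D$. Suppose that $\lambda\in(0,1)$, $R>0$ and $b\in\R$ satisfy
$$g\ge p-b\ \text{ on }\B_R,\qquad\partial g(x)\cap(\cl D\setminus\lambda D)=\emptyset\ \text{ for }\|x\|>R.$$
If the inequality $g\ge p-b$ fails somewhere in $\R^n$, then:
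\begin{enumerate}[{\rm(i)}]
\item $\partial g(x)\cap\cl D\neq\emptyset$ for some $x$ with $\|x\|>R$;
\item if $n\ge2$, then $g$ is finite and Lipschitz outside a ball, and $\partial g(\infty)\subset\cl D$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $p$ is sublinear and Lipschitz, and $p\ge r\|\cdot\|$ for some $r>0$. Since $g\ge p-b$ fails somewhere, $g$ is proper. Define
$$G(z):=\min_{w\in\R^n}\{g(w)+p(z-w)\}.$$
The minimum is finite and attained, because the function of $w$ is proper, lower semi-continuous and coercive. We have $G\le g$ and $G(z')\le G(z)+p(z'-z)$ for all $z,z'$. So $G$ is Lipschitz and all its regular subgradients lie in $\cl D$. The set
$$W:=\{z\in\R^n\mid G(z)<p(z)-b\}$$
is open and nonempty.

\subsubsection*{Claim 1: $W\cap\B_R=\emptyset$ and $g=G$ on $W$}
Let $z\in W$ and let $w$ attain the minimum defining $G(z)$. If $\|w\|\le R$, then $G(z)\ge p(w)-b+p(z-w)\ge p(z)-b$, which is false. So $\|w\|>R$. By Lemma~\ref{calc}, $\partial g(w)$ meets $\partial p(z-w)$. If $w\ne z$, the latter set consists of the maximizers of a nonzero linear function over $\cl D$, and so lies in $\bd D$. This is excluded by the hypothesis. Hence $w=z$, which proves the claim.

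By Rademacher's theorem, $G$ is differentiable at almost every $z\in W$, and there $\nabla G(z)\in\partial g(z)\cap\cl D$. This proves (i). It also shows that $\nabla G\in\lambda D$ almost everywhere in $W$. Mollifying $G$ near a segment, we obtain
\begin{equation}\label{seg}
G(z')\le G(z)+\lambda p(z'-z)\quad\text{whenever }[z,z']\subset W.
\end{equation}

For $d\in\Sph$ let $\gamma(d):=\limsup_{s\to\infty}G(sd)/p(sd)$. The function $\gamma$ is finite and continuous, since $G$ is Lipschitz and $p$ is continuous and positive on $\Sph$.

\subsubsection*{Claim 2: if $z\in W$, then $\gamma(z/\|z\|)\le\lambda$}
Let $\tau$ be the supremum of the numbers $s\ge1$ with $[z,sz]\subset W$. For $1\le s<\tau$, inequality \eqref{seg} gives
$$G(sz)-p(sz)\le G(z)-p(z)-(1-\lambda)(s-1)p(z).$$
If $\tau$ were finite, continuity would give $\tau z\in W$, which is impossible because $W$ is open. So $\tau=\infty$. Dividing by $p(sz)$ and letting $s\to\infty$ proves the claim.

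\subsubsection*{Claim 3: if $n\ge2$, then $\R^n\setminus W$ is bounded}
If $\gamma(d)<1$, then $sd\in W$ for large $s$, and so $\gamma(d)\le\lambda$ by Claim~2. Thus the set $\{\gamma<1\}=\{\gamma\le\lambda\}$ is open and closed in $\Sph$, and it is nonempty by Claim~2. As $\Sph$ is connected, $\gamma\le\lambda$ everywhere. Now if $x_k\tod\infty$, then
$$G(x_k)\le(\lambda p(d)+o(1))\|x_k\|\quad\text{and}\quad p(x_k)=(p(d)+o(1))\|x_k\|,$$
so $x_k\in W$ for large $k$. The claim follows by compactness of $\Sph$.

By Claims~1 and~3, $g=G$ outside a ball. Together with \eqref{limits}, this gives (ii).
\end{proof}

\begin{proposition}\label{prop}
If a pocket $D$ of $M$ contains a point $u$ with $\theta(u)\ge0$, then
$$f^\infty(d)\ge\sigma_D(d)\quad\text{for all }d\in\Omega^\infty\cap\Sph.$$
\end{proposition}

\begin{proof}
By Remark~\ref{tilt} we may assume that $u=0$. Put $p:=\sigma_D$ and choose $r,r'>0$ with $\B_r\subset D\subset\B_{r'}$. As $\lambda\nearrow1$, the compact sets $\cl D\setminus\lambda D$ decrease to $\bd D$. Since $M$ is closed, we can fix $\lambda\in(0,1)$ for which this set misses $M$. Let $Z:=\cl D$ in case (a) of Definition~\ref{pocket}, and $Z:=\cl D\setminus\lambda D$ otherwise. Take $R$ from Lemma~\ref{avoid}. By lower semi-continuity there is $b\in\R$ with $f\ge p-b$ on $\B_R$. Let
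$$J:=\{t\in(0,1]\mid f\ge p-b\text{ on }t\Omega\}.$$

\subsubsection*{Claim 1: if $t\in(0,1]$ and $\liminf_{x\in t\Omega,\,x\to\infty}f(x)/\|x\|\ge0$, then $t\in J$}
Suppose not, and apply Lemma~\ref{shell} to $g:=f+\delta_{t\Omega}$. In case (a), its conclusion (i) contradicts the choice of $R$. In case (b), its conclusion (ii) shows that $t\Omega$, and hence $\Omega$, contains the complement of a ball. Then $M=\partial f(\infty)=\partial g(\infty)\subset\cl D$. Since $M$ misses $\bd D$, we get $M\subset D$, contrary to (b).

\subsubsection*{Claim 2: $J=(0,1]$}
Take $\eta$ from Lemma~\ref{transfer} and put $L:=(1+r')/\eta$. Since $p$ is $r'$-Lipschitz, that lemma shows that for $t\in J$,
\begin{equation}\label{near}
f(z)\ge p(z)-b-L\dist(z,t\Omega)
\end{equation}
whenever $\|z\|\ge1/\eta$ and $\dist(z,t\Omega)\le\eta^2\|z\|$. (The inequality is trivial if $z\notin\dom f$.)

Put $\epsilon:=\min\{\eta^2,r/L\}$, and let $t\in J$ and $t/(1+\epsilon)\le s\le t$. If $z\in s\Omega$, then $(t/s)z\in t\Omega$, so $\dist(z,t\Omega)\le\epsilon\|z\|$. By \eqref{near}, $f(z)\ge-b$ for all $z\in s\Omega$ with $\|z\|\ge1/\eta$. Hence $s\in J$ by Claim~1. Claim~1 also gives $1\in J$, because $\theta(0)\ge0$. As $\epsilon$ does not depend on $t$, Claim~2 follows by induction.

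Finally, let $d\in\Omega^\infty\cap\Sph$ and let $z_k\tod\infty$ be any sequence in $\R^n\setminus\{0\}$. Choose $x_k\in\Omega$ with $x_k\tod\infty$ and $\|x_k\|\ge\|z_k\|$, and put $t_k:=\|z_k\|/\|x_k\|\in J$. Then
$$\dist(z_k,t_k\Omega)\le\|z_k-t_kx_k\|=o(\|z_k\|).$$
So \eqref{near} applies for large $k$ and yields $\liminf_kf(z_k)/\|z_k\|\ge p(d)$.
\end{proof}

\begin{remark}
The condition $M\not\subset D$ was used only to rule out conclusion (ii) of Lemma~\ref{shell}. If $n\ge2$ and either $\R^n\setminus\Omega$ is unbounded or $f$ is not Lipschitz outside any ball, that conclusion is impossible anyway. It then suffices that $\bd D$ misses $M$, which can be checked from an outer estimate of $M$.
\end{remark}

We can now prove the main result.

\begin{theorem}[growth on the asymptotic cone]\label{main}
If $\theta(0)\ge0$ and $0\notin\ess M$, then
$$f^\infty(d)\ \ge\ \sigma_{C(M)}(d)\ \ge\ \dist(0,\ess M)\ >\ 0\quad\text{for all }d\in\Omega^\infty\cap\Sph.$$
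\end{theorem}

\begin{proof}
Consider the closed convex set
$$T:=\{u\in\R^n\mid\langle u,d\rangle\le f^\infty(d)\text{ for all }d\in\Omega^\infty\cap\Sph\}.$$
Suppose that $\theta(u)\ge0$ and $u\notin\ess M$. Then $u$ lies in a pocket of $M$, and this pocket is contained in $T$ by Proposition~\ref{prop}. So $u\in\inte T$. In particular $0\in T$. By \eqref{liminf} we have $\theta\ge0$ on $T$, so the same argument gives $\bd T\subset\ess M$. Therefore $C(M)\subset T$, which is the first inequality. The others follow from Proposition~\ref{CK} and the closedness of $\ess M$.
\end{proof}

\begin{example}
(i) Growth on $\Omega$ alone does not give growth on $\Omega^\infty$. Let $\Omega$ be the spiral $\{r(\cos\ln r,\sin\ln r)\mid r\ge1\}$ and let
$$f(x):=x_1\cos\ln\|x\|+x_2\sin\ln\|x\|,\qquad f(0):=0.$$
The function $f$ is Lipschitz, so \eqref{Q} holds, and $f(x)=\|x\|$ on $\Omega$. However, $\Omega^\infty=\R^2$ and $f^\infty=-1$ on $\Sph$.

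(ii) Condition \eqref{Q} is needed. For $f(x):=x_1-x_2^2$ and $\Omega:=[0,\infty)\times\{0\}$, we have $\theta(0)=1$ and $M=\{1\}\times\R$, while $f^\infty(1,0)=-\infty$.

(iii) The restriction $n\ge2$ in Definition~\ref{pocket}(b) is needed. On $\Omega=\R$, the positive function $f(x):=\ln(1+e^x)$ has $M=\{0,1\}$ and $f^\infty(-1)=0$.
\end{example}

\section{Prescribed subdifferentials at infinity}\label{S5}

In this section $n\ge2$ and $K\subset\R^n$ is closed. We show that Theorem~\ref{main} cannot be improved for any $K$. The first step is a local construction.

\begin{lemma}\label{bump}
Let $k\ge1$, $u\in K$ and
$$O:=\{v\in\R^n\mid\dist(v,K)<1/k\ \text{ or }\ \|v\|>k\}.$$
Suppose that $a\in\ess K$ or $\|a\|>k$. Then there is a Lipschitz function $\psi\colon\R^n\to\R$ which is affine with gradient $u$ near the origin and satisfies
\begin{equation}\label{adm}
\psi=\langle a,\cdot\rangle\text{ outside }\B_1,\qquad\partial\psi(x)\subset O\text{ for all }x\in\R^n.
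\end{equation}
\end{lemma}

\begin{proof}
By a \emph{chain} we mean a finite sequence $u_0=a,u_1,\dots,u_m$ in the open set $O$ such that, for each $j\ge1$, the connected component of $O$ containing $u_j$ meets $\co\{u_0,\dots,u_{j-1}\}$. Let $A$ be the set of all terms of chains.

\subsubsection*{Claim 1: $K\subset A$}
The concatenation of two chains is a chain, so every finite subset of $A$ lies on one chain. It follows that every component of $O$ that meets $D:=\co A$ is contained in $A$. In particular $A$ is a union of components of $O$, so $A$ and $D$ are open, and $O\cap D=A$.

If $A$ meets the connected set $\R^n\setminus\B_k$, then it contains this set. In that case $D=\R^n$ and $A=O\supset K$. Otherwise $D$ is bounded and $a\in\ess K$. If $v\in K\cap\cl D$, the component of $O$ containing $v$ meets $D$, and so $v\in A\subset D$. Thus $K\cap\bd D=\emptyset$. Since $D$ contains $a$, it is not a pocket of $K$. Hence $K\subset O\cap D=A$.

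For a finite set $F\subset O$ put $\mu_F(x):=\min_{v\in F}\langle v,x\rangle$. We shall use the following modification. Let $\psi$ be a Lipschitz function satisfying \eqref{adm} and equal to $\mu_F$ on $\B_{2r}$, where $0<r<1/2$. Let $\ell\colon\R^n\to\R$ be a smooth function whose gradient takes values in $O$ and which equals $\langle v,\cdot\rangle$ outside $\B_r$ for some $v\in\co F$. Put
\begin{equation}\label{surg}
\widetilde\psi:=\min\{\mu_F,\ell\}\ \text{ on }\B_{2r},\qquad\widetilde\psi:=\psi\ \text{ outside }\B_r.
\end{equation}
The two formulas agree on the overlap, because $\langle v,\cdot\rangle\ge\mu_F$. The function $\widetilde\psi$ is Lipschitz, and it satisfies \eqref{adm} by Lemma~\ref{calc}(iii).

\subsubsection*{Claim 2: if $F$ is the set of terms of a chain, then some Lipschitz function satisfying \eqref{adm} equals $\mu_F$ near $0$}
For $F=\{a\}$ take $\langle a,\cdot\rangle$. Suppose that $\psi$ works for $F$, with $\psi=\mu_F$ on $\B_{2r}$ and $0<r<1/2$, and let the chain be extended by a term $v'$. There are $v\in O\cap\co F$ and a smooth path $\beta\colon\R\to O$ with $\beta=v$ on $(-\infty,0]$ and $\beta=v'$ on $[1,\infty)$. For $\epsilon>0$ define
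$$\ell(x):=\big\langle\beta\big(\epsilon\ln(r/\|x\|)\big),x\big\rangle,\qquad\ell(0):=0.$$
This function is smooth, equals $\langle v,\cdot\rangle$ outside $\B_r$, and equals $\langle v',\cdot\rangle$ near $0$. Its gradient stays within $\epsilon\max\|\beta'\|$ of the compact set $\beta(\R)\subset O$, so it takes values in $O$ when $\epsilon$ is small. The function \eqref{surg} then equals $\mu_{F\cup\{v'\}}$ near $0$. The claim follows by induction.

By Claim~1, $u$ belongs to the set $F$ of terms of some chain. Take $\psi$ from Claim~2 and $r$ as above. Let $\chi$ be a smooth function supported in $\B_r$ and equal to $1$ near $0$, and apply \eqref{surg} with $\ell:=\langle u,\cdot\rangle-\epsilon\chi$ for small $\epsilon>0$. Since $\ell(0)<\mu_F(0)$, the resulting function equals $\langle u,\cdot\rangle-\epsilon$ near $0$.
\end{proof}

\begin{theorem}[realization]\label{real}
Let $C\subset\R^n$ be a nonempty closed convex set with $\bd C\subset\ess K$. Then there is a locally Lipschitz function $f\colon\R^n\to\R$ such that:
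\begin{enumerate}[{\rm(i)}]
\item $\partial f(\infty)=K$;
\item $f^\infty=\sigma_C$ on $\Sph$;
\item the infimum of $f_u$ over $\R^n$ is attained if $u\in\inte C$, is finite and not attained if $u\in\bd C$, and equals $-\infty$ if $u\notin C$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let
$$h(x):=\max_{v\in C}\big\{\langle v,x\rangle-\tfrac12\|v\|^2\big\}=\tfrac12\|x\|^2-\tfrac12\dist(x,C)^2,\qquad e(x):=\exp(-\|x\|^2).$$
The function $h$ is of class $C^1$, and $\nabla h=\Pi_C$ is $1$-Lipschitz. If $y_j\to\infty$ and $\Pi_C(y_j)$ converges, then $y_j\notin C$ for large $j$, so $\Pi_C(y_j)\in\bd C$. Hence
\begin{equation}\label{base}
\partial(h+e)(\infty)\subset\bd C\subset K.
\end{equation}
If $K=\emptyset$, we take $f:=h+e$, and (i) holds.

Let $K\neq\emptyset$. Choose a sequence $u_k\in K$ having every point of $K$ as a cluster point. If $C=\R^n$, let $a:=0$ and let $\nu$ be any unit vector. Otherwise let $a\in\bd C$ and let $\nu$ be a unit outer normal to $C$ at $a$. Put $x_k:=a+3k\nu$ and $a_k:=\Pi_C(x_k)$. In the first case $\|a_k\|>k$, and in the second $a_k=a\in\ess K$. Let $O_k$ and $\psi_k$ be the set and the function of Lemma~\ref{bump} for $k$, $u_k$ and $a_k$. Define
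$$\varphi_k(x):=\epsilon_k\psi_k\Big(\frac{x-x_k}{\epsilon_k}\Big)-\langle a_k,x-x_k\rangle.$$
This function vanishes outside $B_k:=\B_{\epsilon_k}(x_k)$ and tends to $0$ uniformly as $\epsilon_k\to0$. Fix $\epsilon_k\in(0,1/k]$ so small that $|\varphi_k|\le e/2$ on $\R^n$. The balls $B_k$ are disjoint and tend to infinity, so
$$f:=h+e+\sum_{k\ge1}\varphi_k$$
is locally Lipschitz.

(i) Outside the balls, $\partial f(x)=\{\nabla(h+e)(x)\}$. For $x\in B_k$,
$$\partial f(x)=\big(\Pi_C(x)-a_k+\nabla e(x)\big)+\partial\psi_k\Big(\frac{x-x_k}{\epsilon_k}\Big).$$
The first term tends to $0$ uniformly on $B_k$ as $k\to\infty$, and the second is contained in $O_k$. Since $\Limsup_kO_k=K$, it follows from \eqref{limits} and \eqref{base} that $\partial f(\infty)\subset K$. Conversely, $\nabla f(x_k)=u_k+\nabla e(x_k)$, so $K\subset\partial f(\infty)$.

(ii) Whether or not $K$ is empty, we have
\begin{equation}\label{sand}
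h<f\le h+\tfrac32e.
\end{equation}
Moreover, $\langle v,\cdot\rangle-\frac12\|v\|^2\le h\le\sigma_C$ for each $v\in C$. Hence $f^\infty=h^\infty=\sigma_C$ on $\Sph$.

(iii) If $u\in\inte C$, then $f_u$ is coercive by (ii) and \eqref{liminf}. If $u\notin C$, separation gives $d\in\Sph$ with $f^\infty(d)<\langle u,d\rangle$, so $\inf f_u=-\infty$. If $u\in\bd C$, then $h-\langle u,\cdot\rangle\ge-\frac12\|u\|^2$, with equality on the unbounded set $u+N_C(u)$. By \eqref{sand}, the infimum of $f_u$ equals $-\frac12\|u\|^2$ and is not attained.
\end{proof}

Recall that the domain of the Fenchel conjugate $f^*$ is the set of all $u$ for which $f_u$ is bounded from below.

\begin{corollary}
Let $C$ be a nonempty closed convex set. There is a proper lower semi-continuous function $f$ with $\partial f(\infty)=K$ and $\cl\dom f^*=C$ if and only if $\bd C\subset\ess K$.
\end{corollary}

\begin{proof}
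Sufficiency is Theorem~\ref{real}. For necessity, take $\Omega=\R^n$, so that $M=K$. We have $\theta\ge0$ on $\dom f^*$, and hence on $C$. If $u\in C$ lies in a pocket $D$ of $K$, then Proposition~\ref{prop} and \eqref{liminf} give $\theta>0$ on $D$. So $D\subset\dom f^*$ and $u\in\inte C$.
\end{proof}

\section{Applications in optimization}\label{S6}

We return to the problem \eqref{P}, with $f$ lower semi-continuous and $\Omega$ closed and unbounded. We call it \emph{admissible} if:
\begin{enumerate}
\item[(H1)] $\dom f\cap\Omega\neq\emptyset$;
\item[(H2)] the qualification condition \eqref{Q} holds;
\item[(H3)] $\theta(0)\ge0$.
\end{enumerate}
Each of these follows from the corresponding assumption (A1)--(A3) of \cite[Section~6]{KNP}. Moreover,
$$\ess M\subset M\subset\partial f(\infty)+N_\Omega(\infty).$$
The three theorems below therefore contain the three theorems of that section. If (H2) fails, they can still be applied to the unconstrained problem with objective $f+\delta_\Omega$, for which $M=\partial(f+\delta_\Omega)(\infty)$.

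\subsection{Optimality conditions at infinity}

\begin{theorem}[the strongest necessary condition on $M$]\label{fermat}
If \eqref{P} is admissible and has no solution, then $0\in\ess M$. Conversely, let $n\ge2$ and let $K$ be a closed set with $0\in\ess K$. Then some admissible problem with $M=K$ has a finite infimum and no solution.
\end{theorem}

\begin{proof}
If $0\notin\ess M$, then $f$ is coercive on $\Omega$ by Theorem~\ref{main} and \eqref{liminf}, so a solution exists. For the converse, apply Theorem~\ref{real} with $C=\{0\}$ and take $\Omega=\R^n$.
\end{proof}

For instance, if $n\ge2$ and an admissible problem has no solution, then $M$ contains the origin and meets every sphere about the origin of radius less than $\sup_{u\in M}\|u\|$.

\subsection{Coercivity and weak sharp minima at infinity}
In the next two theorems $S$ is any closed set with
$$S\cap\dom f\ne\emptyset\quad\text{and}\quad S^\infty\subset\Omega^\infty.$$
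Besides $\Omega$ itself, one may take $\Omega^\infty$ or $\mathbb{Z}^n\cap(\Omega+\B_r)$, provided they meet $\dom f$. No lower bound for $f$ on $S$ is assumed. Let $\Sol_S(u)$ be the set of minimizers of $f_u$ over $S$, and put
$$\rho(u):=\dist\big(u,\R^n\setminus C(M)\big).$$

\begin{theorem}[weak sharp minima with the optimal constant]\label{sharp}
Let \eqref{P} be admissible and let $0\notin\ess M$. Then $\rho(0)\ge\dist(0,\ess M)>0$, and:
\begin{enumerate}[{\rm(i)}]
\item $f$ is coercive on $S$, and $\Sol_S(0)$ is nonempty and compact;
\item for every $c\in(0,\rho(0))$ there is $R>0$ such that
$$f(x)-\min_Sf\ \ge\ c\dist(x,\Sol_S(0))\quad\text{for all }x\in S\setminus\B_R.$$
\end{enumerate}
If $n\ge2$, there is an unconstrained admissible problem with the same set $M$ for which the inequality in {\rm(ii)}, with $S=\R^n$, fails for every $c>\rho(0)$ and every $R$.
\end{theorem}

\begin{proof}
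The lower bound on $\rho(0)$ is Proposition~\ref{CK}. For bounded $S$, (i) and (ii) are immediate. Otherwise, since $\inf_{\Sph}\sigma_{C(M)}=\rho(0)$, Theorem~\ref{main} and \eqref{liminf} give
$$\liminf_{x\in S,\ x\to\infty}\frac{f(x)}{\|x\|}\ge\rho(0).$$
This and lower semi-continuity imply (i). Then (ii) follows because $\dist(x,\Sol_S(0))/\|x\|\to1$ as $x\to\infty$. For the last assertion, take the function of Theorem~\ref{real} with $K=M$ and $C=C(M)$. It is bounded from below, and the infimum of its asymptotic function over $\Sph$ is $\rho(0)$.
\end{proof}

\begin{example}
Let $n\ge2$. By Example~\ref{ex}, every admissible problem with $M=\Sph\cup\{0\}$ satisfies \eqref{WSM} for all $c<1$. Every admissible problem for which $M$ is countable, contains $0$ and has a second point satisfies $f(x)/\|x\|\to\infty$ on $\Omega$. Problems of both kinds exist by Theorem~\ref{real}. They satisfy neither \eqref{KNP} nor its directional version $0\notin M$.
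\end{example}

\subsection{Stability}

\begin{theorem}[the optimal region of stability]\label{stab}
Let \eqref{P} be admissible, let $0\notin\ess M$ and let $u\in\inte C(M)$. Then:
\begin{enumerate}[{\rm(i)}]
\item assertions {\rm(i)} and {\rm(ii)} of Theorem~\ref{sharp} hold with $f_u$, $\Sol_S(u)$ and $\rho(u)$ in place of $f$, $\Sol_S(0)$ and $\rho(0)$;
\item if $u_k\to u$ and $x_k\in\Sol_S(u_k)$, then the sequence $x_k$ is bounded and its cluster points lie in $\Sol_S(u)$.
\end{enumerate}
If $n\ge2$, there is an unconstrained admissible problem with the same set $M$ whose linear perturbation by a vector $v$ has a solution only when $v\in\inte C(M)$.
\end{theorem}

\begin{proof}
We have $\sigma_{C(M)}(d)-\langle u,d\rangle\ge\rho(u)$ for $d\in\Sph$. By Theorem~\ref{main}, \eqref{liminf} and lower semi-continuity, for each $c\in(0,\rho(u))$ there is $b\in\R$ with $f_u\ge c\|\cdot\|-b$ on $S$. This gives (i) as before.

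For (ii), let $y\in S\cap\dom f$. Then
$$(c-\|u_k-u\|)\|x_k\|-b\le f_{u_k}(x_k)\le f_{u_k}(y).$$
So $x_k$ is bounded, and by lower semi-continuity each cluster point $x$ satisfies $f_u(x)\le f_u(y)$. As $y$ is arbitrary, $x\in\Sol_S(u)$.

The last assertion is Theorem~\ref{real}(iii) with $K=M$ and $C=C(M)$.
\end{proof}

\subsection{Semi-algebraic problems}
So far, sharpness has referred to the worst problem with a given set $M$. For semi-algebraic data, the constant and the region of linear growth are exact for every problem.

\begin{proposition}\label{semi}
Let $f$ and $\Omega$ be semi-algebraic and satisfy {\rm(H1)} and {\rm(H2)}. The following are equivalent:
\begin{enumerate}[{\rm(i)}]
\item $\Sol$ is nonempty and compact, and \eqref{WSM} holds for some $c,R>0$;
\item {\rm(H3)} holds and $0\notin\ess M$.
\end{enumerate}
In this case $\{u\mid\theta(u)>0\}=\inte C(M)$, and the supremum of the constants $c$ for which \eqref{WSM} holds with some $R$ equals $\rho(0)=\dist(0,M)$.
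\end{proposition}

\begin{proof}
We first show that $\theta\le0$ on $M$. Let $w=u+v$ with $u\in\partial f(\infty;d)$ and $v\in N_\Omega(\infty;d)$. By \eqref{limits}, the point $(d,0,u)$ lies in the closure of the semi-algebraic set
$$\{(x/\|x\|,1/\|x\|,\xi)\mid x\ne0,\ \xi\in\widehat\partial f(x)\}.$$
We use two standard facts \cite{vdD}. A point in the closure of a semi-algebraic set is the limit of a semi-algebraic curve in the set, and a semi-algebraic function of $s$ is monotone and of class $C^1$ for large $s$. After reparametrization, they provide semi-algebraic curves $x(s)$ and $\xi(s)\in\widehat\partial f(x(s))$, defined for large $s$, such that $\|x(s)\|=s$, $x(s)/s\to d$ and $\xi(s)\to u$, with $x$ and $f\circ x$ of class $C^1$.

The components of $x'(s)$ are eventually monotone, so $x'(s)\to d$ by l'H\^opital's rule. The regular subgradient inequality, applied on both sides of $s$, gives $(f\circ x)'(s)=\langle\xi(s),x'(s)\rangle$. Hence $f(x(s))/s\to\langle u,d\rangle$. The same argument for $\delta_\Omega$ gives $\langle v,d\rangle=0$ and a curve $y(s)\in\Omega$ with $y(s)/s\to d$. Thus $\dist(x(s),\Omega)=o(s)$. Lemma~\ref{transfer}, with $t=1$, provides $z(s)\in\Omega$ such that
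$$z(s)/s\to d\quad\text{and}\quad\limsup_{s\to\infty}f(z(s))/s\le\langle u,d\rangle=\langle w,d\rangle.$$
Therefore $\theta(w)\le0$.

Now (i) implies $\theta(0)>0$, hence $0\notin M$, hence (ii). The converse is Theorem~\ref{sharp}.

Assume that (i) and (ii) hold. The set $\{\theta>0\}$ is convex, contains $\inte C(M)$ by Theorem~\ref{main}, and misses $M\supset\bd C(M)$. So it equals $\inte C(M)$, and $\rho(0)=\dist(0,M)$. It also contains every $u$ with $\|u\|<\theta(0)$, whence $\theta(0)\le\rho(0)$. Every constant $c$ in \eqref{WSM} is at most $\theta(0)$, and every $c\in(0,\rho(0))$ works by Theorem~\ref{sharp}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BN} N. X. D. Bao and N. M. Nam, \emph{Convex generalized differentiation at infinity}, arXiv:2606.11538, 2026.

\bibitem{CLW} L. \v{C}aklovi\'c, S. Li and M. Willem, \emph{A note on Palais--Smale condition and coercivity}, Differential Integral Equations 3 (1990), 799--800.

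\bibitem{vdD} L. van den Dries, \emph{Tame Topology and O-minimal Structures}, Cambridge University Press, 1998.

\bibitem{Ioffe} A. D. Ioffe, \emph{Variational Analysis of Regular Mappings}, Springer, 2017.

\bibitem{KTN} L. N. Kien, N. V. Tuyen and T. V. Nghi, \emph{Directional subdifferentials at infinity and its applications}, arXiv:2510.09179, 2025.

\bibitem{KNP} D. S. Kim, M. T. Nguyen and T.-S. Pham, \emph{Subdifferentials at infinity and applications in optimization}, arXiv:2307.15861, 2023.

\bibitem{LTN} F. Lara, N. V. Tuyen and T. V. Nghi, \emph{Weak sharp minima at infinity and solution stability in mathematical programming via asymptotic analysis}, J. Global Optim., 2025. Numbering as in arXiv:2410.04695.

\bibitem{Mord} B. S. Mordukhovich, \emph{Variational Analysis and Applications}, Springer, 2018.

\bibitem{NP} M. T. Nguyen and T.-S. Pham, \emph{Clarke's tangent cones, subgradients, optimality conditions and the Lipschitzness at infinity}, SIAM J. Optim. 34 (2024), 1732--1754.

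\bibitem{RW} R. T. Rockafellar and R. J.-B. Wets, \emph{Variational Analysis}, Springer, 1998.

\bibitem{Tuyen} N. V. Tuyen, \emph{On error bounds and optimality conditions at infinity}, arXiv:2311.01758, 2023.

\end{thebibliography}

\end{document}
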